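# How Coarse Can a Worker's Index Be? Published and Sealed Ratings in Strategic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner buys regression labels over $T$ rounds at a flat wage and rewards effort only with future tasks. Liu and Chen's SR-UCB does this with real-valued worker indexes and has an $O(\sqrt{\log T/T})$-Bayesian Nash Equilibrium (BNE) guarantee. We ask what is possible when an index has only $K$ values. Our workers are identical, choose only their effort, and have bounded noise that depends smoothly on effort, with convex variance. A compliant worker may miss at most one round in expectation. The clock and random bits are not counted in $K$.

(1) If the mechanism's whole state is published and $K\le\sqrt{T\log T}$, the best equilibrium error is $\Theta(\min\{1,\log T/K\})$. For linear regression we also find the leading constant, under a further regularity condition, a small wage premium, and $\log T\ll K\ll\sqrt{T\log T}$.

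(2) If the index and the random bits are sealed, polylogarithmically many values give error $T^{-1/3+\eta}$ for any fixed $\eta>0$, even against adaptive workers. Publishing therefore costs exponentially more bits of index.

## 1 Introduction

Labeling platforms often cannot verify what they buy, but they can decide whom to hire again. Liu and Chen [9] built a mechanism for regression on this observation. It pays a fixed amount per label, summarizes each worker's record in an index, and gives future tasks to workers whose indexes stay competitive.

Their paper raises two further issues. Its Section 6 makes the indexes cheaper to maintain, and its footnote 7 leaves undecided whether they should be published. We show that these issues are linked: how far an index can be compressed depends on who sees it.

A worker who sees a coarse index can work when the next label matters to his future and rest when it does not. To prevent this, nearly every label must move his prospects appreciably. We show that these movements accumulate, so the mechanism must either tolerate shirking or lose compliant workers. A sealed index escapes this argument, because the worker cannot tell which labels matter.

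Under the assumptions of Sections 3 and 4, our contributions are:

- **A tight bound for published indexes.** With $K\le\sqrt{T\log T}$ values, the best error is $\Theta(\min\{1,\log T/K\})$. Matching the SR-UCB rate takes $\Theta(\sqrt{T\log T})$ values. The lower bound allows time-varying rules, public randomness, and a learner who knows the true regression function.
- **The optimal published rating.** For linear regression, under the additional conditions of Theorem 2, the best error is $(1+o(1))\log T/(2\rho K)$. Here $\rho$ is the largest sensitivity to effort of the log-odds of any event. A system of penalty points that expire at a steady rate attains this bound.
- **An exponential saving from sealing.** Error $T^{-1/3+\eta}$ is achievable with $O(\log\log T)$ sealed bits. For $\eta<1/3$, the same error needs $\Omega(\log T)$ published bits. By a theorem of Braverman, Garg and Zamir [3], the exponent $1/3$ is optimal for $T^{o(1)}$ values at SR-UCB's wage premium.

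## 2 Related work

Cai et al. [4] and Cummings et al. [6] obtain regression data through payments that depend on the reports. We follow [9] in using flat payments and repeated selection. Supporting approximate equilibria by statistical review goes back to Radner [12].

Dellarocas [7] studies coarse reputations under moral hazard and finds, in a different market model, that short records lose no efficiency. Sugaya and Wolitzky [14] find that withholding performance signals does not improve the polynomial rate of convergence to efficiency in repeated agency. Their monitor has unrestricted memory. Our results show that secrecy changes the rate once memory is restricted.

Testing with finite memory is surveyed in [2]. Hellman and Cover [8] showed that the log-odds attainable by a time-invariant $K$-state test grow linearly in $K$, which suggests the $1/K$ scale of Theorem 1. Time-varying tests can do far better on i.i.d. data. Braverman, Garg and Zamir [3] detect a bias $T^{-c}$ with $O(\log T)$ states when $c<1/3$, and show that polynomially many states are needed when $c>1/3$. Our published lower bound must therefore use the worker's ability to adapt. Adaptive sources and adversaries who see an algorithm's state are studied, for other objectives, in [5] and [1].

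Our constructions borrow probabilistic counting [10] and Page's cumulative-sum rule [11]. The idea of a recursive majority that stores no stack, and its exponent $1/3$, come from [3], whose guarantee is for i.i.d. inputs. We add a secret schedule and an accounting of overflows, which give a guarantee for every input sequence.

## 3 Formulation

**Agent model.** There are $N\ge2$ statistically identical workers and $T$ rounds. A selected worker receives a fresh $x$, uniform on the unit ball of $\mathbb R^d$. He chooses an effort $e\in[0,\bar e]$, pays cost $e$, and returns
$$\tilde y=f(x)+\zeta .$$
The function $f$ belongs to a known nonempty class of functions bounded by $M$. The noise $\zeta$ combines the two noise terms of [9]. Given $e$, it is drawn independently from a law $P_e$ with mean zero, variance $\sigma(e)$, and support in $[-Z,Z]$. As in [9], workers do not edit their labels.

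**Learner's objective.** The learner wants every worker to exert a fixed effort $e^*\in(0,\bar e]$. We call a worker who does so *compliant*.

**Assumption 1.** *The variance $\sigma$ is convex and differentiable, and $\sigma'(e^*)<0$.*

**Assumption 2.** *The laws $P_e$ have positive densities $g_e$ with respect to a common measure, with $|\partial_e\log g_e|\le L$ and $|\partial_e^2\log g_e|\le L$.*

Assumption 2 prevents a single label from revealing effort. Define
$$\rho=\sup_{B:\,0<P_{e^*}(B)<1}\ \frac{|\partial_eP_e(B)|_{e=e^*}}{P_{e^*}(B)\,(1-P_{e^*}(B))}.$$
The ratio is the absolute difference between the means of $\partial_e\log g_{e^*}$ on $B$ and on its complement. Hence $\rho\le2L$. Also $\rho>0$, since $\sigma'(e^*)\ne0$.

Logarithms are natural, $T$ is sufficiently large, and $\Lambda=\lceil3\log T\rceil$. Hidden constants may depend on the model above.

## 4 $K$-level index mechanisms: a general template

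**Per-round payment.** Each label earns $e^*+\gamma$, where $\gamma\in[0,1]$ is the wage premium.

**Assignment.** Fix $f$ and one worker, and suppose the others comply. Let $\zeta_t$ be his noise in round $t$. Let $\omega_0$ be the mechanism's random seed. Let $\omega_t$ contain everything else drawn in round $t$: the features, the labels the others would return if selected, and fresh coins. The process $\omega$ is unaffected by this worker.

A mechanism has *$K$ levels* if, for each worker and each $f$, his selection indicator $A_t$ has the form
$$A_t=\psi_t(I_{t-1},\omega_{<t}),\qquad I_t=\phi_t(I_{t-1},\zeta_t,\omega_{\le t})\in\{1,\dots,K\}.$$
Here $I_0$ is fixed, and $\phi_t$ ignores $\zeta_t$ when $A_t=0$.

Thus $K$ counts the joint values of all records that depend on his labels and can later affect his own selection. The clock, the random bits and the peers' data are free. His labels may also be stored for training, provided they do not feed back into his selection.

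**What the worker sees.** He may know $f$, his current task, and everyone's past tasks, labels and selections.

- In a *published* mechanism he also knows $I_{t-1}$ and $\omega_{<t}$ in round $t$.
- In a *sealed* mechanism he sees neither the index nor the mechanism's random bits.

Publication must include the seed, since otherwise the index could be masked by a one-time pad.

### 4.1 Solution concept

**Definition 1.** Compliance is a *$\pi$-BNE* if, for every $f$ in the class, no worker can increase
$$\frac1T\,\mathbb E\sum_{t=1}^TA_t(e^*+\gamma-e_t)$$
by more than $\pi$ by deviating alone. Deviations may depend on everything he sees.

A mechanism that hires nobody satisfies this trivially. We call a mechanism *admissible* if, when all comply, each worker misses at most one round in expectation. This mirrors Lemma 7 of [9], and any other positive constant would give the same results.

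Let $\pi_{\rm pub}(K)$ and $\pi_{\rm seal}(K)$ be the infimum of $\pi$ over admissible published and sealed mechanisms with at most $K$ levels. We do not claim that compliance is the only equilibrium.

## 5 Published indexes

### 5.1 Teams and a warm-up mechanism

Split the workers into pairs, with one triple if $N$ is odd. Give each team the score
$$s_t=\frac{\sum_jc_j\,\tilde y_j(t)^2}{(M+Z)^2}\in[-1,1],\qquad (c_j)=(1,-1)\ \text{ or }\ (1,-\tfrac12,-\tfrac12).$$
Under compliance, the scores are independent with mean zero, whatever $f$ is. Write $S_t=s_1+\dots+s_t$.

A *monitor* reads the scores and may raise an alarm, which dismisses the team permanently. Let $\tau$ be the round of the alarm, or the last monitored round if there is none. Different teams use independent randomness.

**Lemma 1.** *Under Assumption 1, if one team member deviates, his expected saving $\mathbb E\sum_{t\le\tau}(e^*-e_t)$ is at most $C_0|\mathbb ES_\tau|$, where $C_0=2(M+Z)^2/|\sigma'(e^*)|$.*

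---

**Algorithm 1** Lazy counter for $n\le T$ rounds

**Step 1.** Set $W=\lfloor K/2\rfloor$ and $q=W^2/(4n\Lambda)$. Start a counter at $0$.

**Step 2.** In round $t$, with probability $q$, add a random sign of mean $s_t$ to the counter.

**Step 3.** Raise an alarm when the counter reaches $\pm W$.

---

**Lemma 2.** *Suppose $2\Lambda\le W\le2\sqrt{n\Lambda}$. Algorithm 1 has at most $K$ states. Under compliance, its alarm probability is at most $2T^{-3}$. Under any deviation, even with the state published, $|\mathbb ES_\tau|\le4n\Lambda/W$.*

### 5.2 A matching lower bound

**Theorem 1.** *Under Assumptions 1 and 2, uniformly over $\gamma\in[0,1]$ and $1\le K\le\sqrt{T\log T}$,*
$$\pi_{\rm pub}(K)=\Theta\!\left(\min\left\{1,\frac{\log T}{K}\right\}\right).$$

For the lower bound, we run many compliant copies of one worker and follow the copy whose best continuation payoff is lowest. When two copies share that lowest state, the incentive to work forces their continuation payoffs apart, and the minimum falls. With only $K$ states, such ties cannot be rare for every number of copies. The total fall of the minimum is at most the gain from deviating. This gives a finite-horizon inequality.

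**Lemma 3.** *Under Assumptions 1 and 2, there is a constant $C_1$ with the following property. Suppose compliance is a $\pi$-BNE of a published $K$-level mechanism, and a compliant worker misses $\ell$ rounds in expectation. For $H>0$ and $0<\Delta\le e^*$, put*
$$\rho_\Delta=\rho+C_1\Delta,\qquad \lambda=\frac{H}{2\rho_\Delta K+(\rho_\Delta+1/\Delta)H}.$$
*Then*
$$\pi\ \ge\ \lambda-(2\lambda+\gamma)\,\frac{\ell\exp(H)}{HT}.$$

### 5.3 Linear regression: the exact constant

Now let $f(x)=\theta^{\mathsf T}x$, with $\theta$ unknown, $\|\theta\|_2\le M$, and $d$ fixed. The learner knows the noise laws. The next assumption resembles the usual conditions for the first-order approach to moral hazard [13].

**Assumption 3.** *The laws $P_e$ have uniformly bounded Lebesgue densities. The supremum defining $\rho$ is attained by a set $\{|\zeta|>r_0\}$, whose probability $p(e)$ is convex and decreasing in $e$.*

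**Theorem 2.** *Consider linear regression under Assumptions 1–3. Suppose $\gamma=O(\sqrt{\log T/T})$, $K/\log T\to\infty$, and $K=o(\sqrt{T\log T})$. Then*
$$\pi_{\rm pub}(K)=(1+o(1))\,\frac{\log T}{2\rho K}.$$

**Example 1.** Let $e\in[0,1]$. Let $\zeta$ be uniform on $\{1<|\zeta|\le2\}$ with probability $3/4-e/2$, and uniform on $[-1,1]$ otherwise. At $e^*=1/2$, all three assumptions hold and $\rho=2$. In the range of Theorem 2, the optimal error is asymptotic to $\log T/(4K)$.

The following mechanism attains the constant. Its parameters $\eta,\alpha,\varepsilon$ are set in Section 7.5.

---

**Algorithm 2** Expiring penalty points

**Step 1.** Run Algorithm 1 for $T_0=\lceil\eta T\rceil$ rounds. For each surviving worker, fit a least-squares estimate $\tilde\theta$ to one teammate's labels and freeze it. From now on rate each worker separately, starting with $J=0$ points.

**Step 2.** If $J<K-1$, select the worker. Put $b_t=\mathbf 1\{|\tilde y-\tilde\theta^{\mathsf T}x|>r_0\}$ and $l_t=\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor$. Update $J\leftarrow\max\{0,J+b_t-l_t\}$.

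**Step 3.** If instead $J=K-1$, suspend him for the round. With probability $\eta\varepsilon$, set $J\leftarrow K-3$.

---

## 6 Sealed indexes

By Theorem 1, a published index with polylogarithmically many values has error at least $1/\mathrm{polylog}\,T$. A sealed index of that size can have polynomially small error.

**Theorem 3.** *Under Assumption 1, for every fixed $\eta>0$ there is a constant $C$ such that, for all large $T$ and all $\gamma\in[0,1]$,*
$$\pi_{\rm seal}\big((\log T)^C\big)\le T^{-1/3+\eta}.$$

We keep the teams of Section 5.1 and replace the monitor. For $\eta\in(0,1)$, set
$$r=(4\Lambda)^{\lceil1/\eta\rceil},\qquad R=2\Lambda r,\qquad m=rR^2,\qquad k=\lfloor\log_mT\rfloor .$$
A *level-$j$ block* is an aligned interval of $m^j$ rounds. For $j\ge1$, it has $m$ children at level $j-1$.

---

**Algorithm 3** Sealed recursive audit

**Step 1.** Run $\lceil1/\eta\rceil$ independent *towers* in parallel, of heights $\min\{k,i\lceil\eta k\rceil\}$ for $i=1,\dots,\lceil1/\eta\rceil$. Each tower's seed gives every block an independent uniform *key* modulo $2R$.

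**Step 2.** A tower of height $h$ audits each level-$h$ block in turn. An audit returns a sign.

- To audit a single round $t$, return a random sign of mean $s_t$.
- To audit a larger block, start a counter at $0$ and visit its children in order. If the counter is congruent to the child's key, audit that child and add its sign. Otherwise skip the child. At the end, return a random sign of mean $\text{counter}/R$.

**Step 3.** Raise an alarm as soon as any counter reaches $\pm R$.

---

While a child is being audited, its parent's counter can be read off the key. Each tower therefore stores only one counter. A worker may concentrate his shirking in a block that a tall tower skips, but the shorter towers guard against this.

**Lemma 4.** *For fixed $\eta\in(0,1)$ and large $T$, Algorithm 3 has the following properties.*

*(a) It has $(\log T)^{O(1/\eta^2)}$ states.*

*(b) On independent mean-zero scores in $[-1,1]$, its alarm probability is $O(T^{-2})$.*

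*(c) On every fixed sequence in $[-1,1]^T$, it satisfies $\mathbb E|S_\tau|\le T^{2/3+3\eta}$.*

A reduction to the lower bound of [3] shows that the exponent in Theorem 3 is optimal for small premiums.

**Proposition 1.** *Under Assumption 2, for every constant $c>1/3$ there is $c'>0$ with the following property. For large $T$, if $\gamma\le T^{-c}$ and compliance is a $T^{-c}$-BNE of an admissible sealed $K$-level mechanism, then $K\ge T^{c'}$.*

# APPENDIX

## 7 Proofs for Section 5

In every upper bound we use the following observation. A deviator earns at most $\gamma T$ plus his effort saving. Under an admissible mechanism, a compliant worker earns at least $\gamma(T-1)$. So if every deviation saves at most $D$ in expectation, compliance is a $(D+1)/T$-BNE.

### 7.1 Proof for Lemma 1

*Proof.* Let worker $i$ deviate. The noise has conditional mean zero, and $\sum_jc_j=0$, so the terms $\mathbb Ef(x)^2$ cancel in the expected score. The event $\{t\le\tau\}$ is determined before round $t$. Hence
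$$\mathbb ES_\tau=\frac{c_i}{(M+Z)^2}\,\mathbb E\sum_{t\le\tau}\big(\sigma(e_t)-\sigma(e^*)\big).$$
Convexity gives $\sigma(e)-\sigma(e^*)\ge|\sigma'(e^*)|(e^*-e)$ for every $e$. Finally, $|c_i|\ge1/2$. $\square$

### 7.2 Proof for Lemma 2

*Proof.* Consider a walk of $n$ independent steps, each equal to $+1$ or $-1$ with probability $q/2$ apiece and to $0$ otherwise. For $|u|\le1$, a step has moment generating function $1+q(\cosh u-1)\le\exp(qu^2)$. Doob's inequality with $u=W/(2qn)$ gives
$$\Pr[\text{the walk reaches }\pm W]\le2\exp\!\Big(-\frac{W^2}{4qn}\Big)\qquad\text{if }W\le2qn.\tag{7.1}$$

In Algorithm 1, the hypotheses give $q\le1$ and $W\le2qn$. Under compliance the counter is such a walk, so the alarm probability is at most $2\exp(-\Lambda)$. There are $2W-1$ active states and one dismissed state.

Under any deviation, the counter minus $qS_t$ is a martingale up to time $\tau$, because the coins of round $t$ are fresh. Optional stopping gives $q|\mathbb ES_\tau|\le W$. $\square$

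### 7.3 Proof for Lemma 3

*Proof.* Write $P=P_{e^*}$ and $P^-=P_{e^*-\Delta}$.

**Sensitivity of events.** By Assumption 2 and Taylor's theorem,
$$g_{e^*-\Delta}/g_{e^*}=1-\Delta\,\partial_e\log g_{e^*}+u,$$
where $\mathbb E_Pu=0$ and $\|u\|_\infty\le C_1\Delta^2/2$. Every mean-zero $u$ satisfies $|\mathbb E_P[u\mathbf 1_B]|\le2\|u\|_\infty P(B)(1-P(B))$. Therefore
$$|P^-(B)-P(B)|\le\Delta\rho_\Delta\,P(B)(1-P(B)).$$
Let $X$ be a bounded function of $\zeta$, with distribution function $F$ under $P$, and let $X'$ be an independent copy. Integrating over the sets $\{X\le y\}$ gives
$$\mathbb E_PX-\mathbb E_{P^-}X\le\Delta\rho_\Delta\int F(1-F)\,dy=\Delta\rho_\Delta\big(\mathbb E_PX-\mathbb E_P\min\{X,X'\}\big).\tag{7.2}$$

**Continuation values.** Restrict the worker to the efforts $e^*$ and $e^*-\Delta$, and subtract $\gamma$ from his payoff in every round. Define $V_T=0$ and
$$V_{t-1}(v,\omega_{<t})=\max_{e\in\{e^*,\,e^*-\Delta\}}\Big\{A_t(e^*-e)-\gamma(1-A_t)+\mathbb E_e[V_t\mid I_{t-1}=v,\omega_{<t}]\Big\}.$$
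Since the mechanism is published, he can follow the maximizing rule and earn $\gamma T+\mathbb EV_0$. Compliance earns at most $\gamma T$. Hence
$$\mathbb EV_0\le\pi T.\tag{7.3}$$

Fix $t$, $\omega_{<t}$ and a state $v$. Let $X,X'$ be the values of $V_t$ reached from $v$ with the same $\omega_t$ and with independent noises drawn from $P$. Put
$$a_v=V_{t-1}(v,\omega_{<t})-\mathbb EX,\qquad G_v=\mathbb EX-\mathbb E\min\{X,X'\}\ge0 .$$
If the worker is not selected in state $v$, then $a_v\ge-\gamma$. If he is selected, the choice $e^*$ gives $a_v\ge0$. The choice $e^*-\Delta$, with (7.2) applied conditionally on $\omega_t$, gives $a_v\ge\Delta-\Delta\rho_\Delta G_v$. So in selected states,
$$a_v\ge0,\qquad a_v/\Delta+\rho_\Delta G_v\ge1.\tag{7.4}$$

**Copies.** Put $\nu=1-\exp(-H)$. Draw an independent integer $n\ge1$ with $\Pr[n=j]=\nu^j/(jH)$. For $z\in[0,1]$,
$$\mathbb Ez^n=-\frac{\log(1-\nu z)}H,\qquad \mathbb E[nz^{n-1}]=\frac{\nu}{H(1-\nu z)}.\tag{7.5}$$
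In particular, $\mathbb En\le\exp(H)/H$.

Run $n$ compliant copies of the index process, sharing $\omega$ and using independent noises. Let $Y_t$ be the minimum of $V_t$ over the copies. Then $Y_0=V_0$ and $Y_T=0$.

Condition on $\omega_{<t}$. The copies' states at time $t-1$ are i.i.d. with some law $(p_v)$. Number the states in nondecreasing order of $V_{t-1}$, and let $v^*$ be the first occupied state. Following one copy at $v^*$, or two if two are present, shows that
$$\mathbb E[Y_{t-1}-Y_t\mid\omega_{<t}]\ge\mathbb E\big[a_{v^*}+G_{v^*}\mathbf 1\{v^*\text{ holds at least two copies}\}\mid\omega_{<t}\big].\tag{7.6}$$

**Ties.** Put
$$w_v=1-\nu\sum_{v'>v}p_{v'},\qquad h_v=\log(w_v/w_{v-1}).$$
Since $w_0=\exp(-H)$ and $w_K=1$, we have $\sum_vh_v=H$. By (7.5),
$$\Pr[v^*=v]=\frac{h_v}H,\qquad \Pr[v^*=v\text{ and }v\text{ holds one copy}]=\frac{\nu p_v}{Hw_v}=\frac{1-\exp(-h_v)}H.$$
For $h\ge0$, the inequality $\exp(-h)\ge(2-h)/(2+h)$ gives $h-1+\exp(-h)\ge h^2/(h+2)$. The right side of (7.6) is therefore at least $H^{-1}\sum_vD_v$, where
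$$D_v=a_vh_v+G_v\frac{h_v^2}{h_v+2}.$$

In a selected state with $h_v>0$, we have $a_v\le D_v/h_v$ and $G_v\le D_v(h_v+2)/h_v^2$. Substituting in (7.4) yields
$$D_v\ge\frac{h_v^2}{2\rho_\Delta+(\rho_\Delta+1/\Delta)h_v},$$
which also holds when $h_v=0$. In an unselected state, $D_v\ge-\gamma h_v$.

Let $\beta_t$ be the conditional probability that $v^*$ is unselected. The $h_v$ of the selected states sum to $H(1-\beta_t)$. Cauchy–Schwarz over these at most $K$ states gives
$$\mathbb E[Y_{t-1}-Y_t\mid\omega_{<t}]\ge\lambda(1-\beta_t)^2-\gamma\beta_t\ge\lambda-(2\lambda+\gamma)\beta_t .$$

**Summing over rounds.** A union bound over the copies gives $\sum_t\mathbb E\beta_t\le\ell\,\mathbb En$. The differences $Y_{t-1}-Y_t$ telescope, so
$$\mathbb EV_0\ge\lambda T-(2\lambda+\gamma)\,\ell\exp(H)/H.$$
Together with (7.3), this proves the lemma. $\square$

### 7.4 Proof for Theorem 1

*Proof.* For the upper bound, suppose first that $\lfloor K/2\rfloor<2\Lambda$. Selecting everyone in every round has error at most $e^*$, which suffices. Otherwise, Lemmas 1 and 2 with $n=T$ give an admissible mechanism with error $O(\log T/K)$.

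For the lower bound, apply Lemma 3 with $\ell\le1$ and
$$H=\log\frac{T}{1+\gamma K}\ge\frac13\log T.$$
This gives $\pi\ge\lambda-2\lambda/H-1/(KH)$. Since $H\ge1$, we have $K\lambda\ge1/(3\rho_\Delta+1/\Delta)$. For fixed $\Delta$, it follows that
$$\pi\ge\big(1-O(1/\log T)\big)\lambda.\tag{7.7}$$
With $\Delta=e^*$, we have $\lambda=\Omega(\min\{1,\log T/K\})$. $\square$

### 7.5 Proof for Theorem 2

*Proof.* **Lower bound.** Here $\gamma K=o(\log T)$, so the choice of $H$ in Section 7.4 satisfies $H=(1-o(1))\log T=o(K)$. For each fixed $\Delta$, (7.7) gives $\pi\ge(1-o(1))\log T/(2\rho_\Delta K)$. Now let $\Delta\to0$.

**Parameters for the upper bound.** Fix $\eta\in(0,1)$. After Step 1, a worker's selection depends only on his points, fresh coins and his teammate's frozen estimate. That estimate is a function of $\omega$. Counting the dismissed state, Algorithm 2 has $K+1$ levels. Replacing $K$ by $K-1$ does not affect the asymptotics.

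By Lemmas 1 and 2, Step 1 causes $o(1)$ missed rounds. It permits a saving of $O(\eta T\log T/K)$, with a constant independent of $\eta$.

We have $\mathbb Exx^{\mathsf T}=I/(d+2)$. Apply Hoeffding's inequality to the entries of $T_0^{-1}\sum xx^{\mathsf T}$ and $T_0^{-1}\sum x\zeta$, taken over the teammate's potential labels. With probability at least $1-T^{-2}$,
$$\|\tilde\theta-\theta\|_2=O\big(\sqrt{\log T/T_0}\big).$$
The complementary event contributes $o(1)$ to both missed rounds and savings. So condition on a history of Step 1 for which this bound holds.

The noise densities are bounded. Hence, for every $x$ and $e$, the probability that $b_t=1$ is within $\xi$ of $p(e)$, where $\xi=O(\sqrt{\log T/T_0})$ is known to the learner. Put
$$p_*=p(e^*),\qquad v_*=p_*(1-p_*),\qquad \vartheta=\frac{(1+\eta)\log T}K,$$
$$\varepsilon=\frac{(1+\eta)v_*\vartheta}2,\qquad \alpha=p_*+\xi+\varepsilon .$$
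The hypotheses on $K$ give $\vartheta\to0$, $\xi=o(\varepsilon)$ and $K=o(\varepsilon T)$. In particular, $\alpha<1$.

**A balance inequality.** Let $Q$ count entries into suspension. Let $F$ count rounds in which the maximum in Step 2 raises $-1$ to $0$. Write $\sum'$ for sums over selected rounds after Step 1.

The final value of $J$ equals $\sum'(b_t-l_t)+F$, minus twice the number of completed suspensions. The selected rounds form at most $Q+1$ intervals, and $|\sum(l_t-\alpha)|<1$ on each. Hence
$$\Big|\sum\nolimits'(b_t-\alpha)+F\Big|\le K+3Q.\tag{7.8}$$

**Deviations.** A suspension ends with probability at most $\eta\varepsilon$ per round, so $\mathbb EQ\le1+\eta\varepsilon T$. Since $F\ge0$, (7.8) gives
$$\mathbb E\sum\nolimits'\big(p(e_t)-p_*\big)\le(\varepsilon+2\xi)T+K+3+3\eta\varepsilon T=(1+3\eta+o(1))\varepsilon T.$$
Assumption 3 gives $p(e)-p_*\ge\rho v_*(e^*-e)$. Including Step 1, the total saving is at most
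$$\big(1+O(\eta)+o(1)\big)\frac{T\log T}{2\rho K}.$$

**Admissibility.** Under compliance, the $b_t$ are i.i.d. with a mean $\hat p$ within $\xi$ of $p_*$. Since $\vartheta\to0$,
$$\log\mathbb E\exp\big(\vartheta(b_t-\hat p)\big)=(1+o(1))v_*\vartheta^2/2\le\vartheta\varepsilon .$$
Therefore $\mathbb E\exp(\vartheta(b_t-\alpha))\le1$.

Let $\{\cdot\}$ denote fractional part. Define
$$\Phi_t=\begin{cases}\exp\big(\vartheta(J_t-\{\alpha t\})\big)&\text{if }J_t<K-1,\\ \exp\big(\vartheta(K-3)\big)&\text{if }J_t=K-1,\end{cases}$$
and put $w=1-\exp(-\vartheta)$. A selected round multiplies $\Phi$ by $\exp(\vartheta(b_t-\alpha))$, apart from two corrections:

- Raising $-1$ to $0$ adds at most $w$.
- Entering suspension subtracts at least $w\exp(\vartheta(K-2))$.

A suspended round does not increase $\Phi$. Since $\Phi$ starts at most $1$ and stays nonnegative,
$$\exp(\vartheta(K-2))\,\mathbb EQ\le1/w+\mathbb EF.$$
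By (7.8), $\mathbb EF\le K+3\,\mathbb EQ+(\varepsilon+2\xi)T$. Also $1/w=O(K)$ and $\exp(\vartheta(K-2))=(1-o(1))T^{1+\eta}$. It follows that $\mathbb EQ=O(\varepsilon T^{-\eta})$.

Each suspension lasts at most $1/(\eta\varepsilon)$ rounds in expectation, so a compliant worker misses $o(1)$ rounds. The mechanism is admissible. Letting $\eta\to0$ completes the proof. $\square$

## 8 Proofs for Section 6

### 8.1 Proof for Lemma 4

*Proof.* **Part (a).** Between rounds, the unfinished audits of a tower form a nested chain. Before an alarm, all their counters lie strictly between $-R$ and $R$. Each counter other than the innermost is congruent modulo $2R$ to the key of the child in progress. It is therefore determined by the seed and the clock.

It suffices to store the level and the counter of the innermost audit, which takes at most $2Rk$ states. An empty chain is stored as the top level with counter $0$. All towers together need at most $(2Rk)^{\lceil1/\eta\rceil}+1$ states.

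**An auxiliary process.** For the analysis, evaluate every block from the bottom up, whether or not its parent uses it, and never stop. Say that a block *overflows* if its counter ever reaches $\pm R$. Such a block keeps counting and returns a fair sign. The real tower agrees with this process, on the blocks it audits, until its first alarm.

Call a child *matched* if its key is congruent to its parent's counter when it is reached. Condition on everything that determines the children's evaluations, and on the keys of the earlier children. The next key is still uniform. So the matching indicators of a block's children are i.i.d. Bernoulli with mean $q=1/(2R)$, and they are independent of the children's evaluations.

**Part (b).** Extend the scores by zeros beyond round $T$. The level-$0$ outputs are independent fair signs. By induction and symmetry, so are the outputs at each higher level.

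Each counter is therefore a walk as in (7.1), with $m$ steps. Here $R\le2qm$ and $R^2/(4qm)=\Lambda$, so a block overflows with probability at most $2T^{-3}$. In each tower, at most $T$ blocks of positive level meet $[1,T]$. A union bound proves (b).

**Part (c): the audit is linear except for overflows.** Fix the score sequence. Let $\mu_B$ be the mean output of block $B$, and let $\alpha_B$ be its overflow probability. These numbers are the same in every tower.

The final counter $C_B$ satisfies
$$|C_B|\le m,\qquad \mathbb EC_B=q\sum_{B'\text{ child of }B}\mu_{B'},\qquad R\mu_B=\mathbb E[C_B\mathbf 1\{\text{no overflow}\}].$$
With $U=R/q=2R^2$, this gives
$$\Big|U\mu_B-\sum_{B'\text{ child of }B}\mu_{B'}\Big|\le2Rm\,\alpha_B.$$
Also $\mu_{\{t\}}=s_t$.

The prefix $[1,t]$ is a disjoint union of fewer than $m$ blocks at each level $0,\dots,k$. Multiply the last inequality by $U^{j-1}$ when $B$ has level $j$, and telescope within each block of this union. Using $|\mu_B|\le1$, we obtain
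$$|S_t|\le(k+1)mU^k+2Rm\sum_{j=1}^kU^{j-1}\sum_{\substack{B\subseteq[1,t]\\ \text{level }j}}\alpha_B.\tag{8.1}$$

**Part (c): frequent overflows cause an alarm.** Call a block of positive level *alarming* if it overflows or has a matched alarming child. If a level-$h$ block is alarming, the tower of height $h$ has raised an alarm by the end of that block. We claim that for every level-$h$ block $B$ and $1\le j\le h$,
$$\Pr[B\text{ is alarming}]\ge\frac{m^{j-h}}2\sum_{\substack{B'\subseteq B\\ \text{level }j}}\alpha_{B'}.\tag{8.2}$$

This is immediate when $h=j$. For $h>j$, denote the right side by $z\le1/2$. By induction, the children's probabilities of being alarming sum to at least $mz$. Independence and $qm\ge2$ then give
$$\Pr[B\text{ is alarming}]\ge1-\exp(-qmz)\ge1-\exp(-2z)\ge z.$$

Now suppose the probability of no alarm through round $t$ exceeds $1/T$. For each level $1\le j\le k$, some tower has a height $h$ with $j\le h<j+\lceil\eta k\rceil$. Thus $m^{h-j}\le T^\eta$.

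The level-$h$ blocks contained in $[1,t]$ are independent, so their probabilities of being alarming sum to at most $\log T$. The unfinished level-$h$ block contains at most $m^{h-j}$ blocks of level $j$. By (8.2),
$$\sum_{\substack{B\subseteq[1,t]\\ \text{level }j}}\alpha_B\le T^\eta(2\log T+1).\tag{8.3}$$

**Part (c): conclusion.** Our parameters satisfy
$$U=2(2\Lambda m)^{2/3}\le4\Lambda m^{2/3}\le m^{2/3+\eta},$$
so $U^k\le T^{2/3+\eta}$. Substituting (8.3) in (8.1) gives $|S_t|\le G$, for a bound
$$G=T^{2/3+2\eta}(\log T)^{O(1/\eta)}$$
that does not depend on $t$ or on the sequence.

Consider the first round in which $|S_t|>G$, if there is one. By what we have just shown, an alarm occurs by that round with probability at least $1-1/T$. In that case, or if there is no such round, $|S_\tau|\le G+1$. Always $|S_\tau|\le T$. Hence $\mathbb E|S_\tau|\le G+2\le T^{2/3+3\eta}$. $\square$

### 8.2 Proof for Theorem 3

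*Proof.* We may assume $\eta<1$. Run Algorithm 3 with parameter $\eta/4$ on each team. Lemma 4(a) bounds the number of levels, and Lemma 4(b) gives admissibility.

Fix an adaptive deviation. The worker's only information about his monitor's random bits is whether his team has been dismissed. Generate the full score sequence that his strategy would produce if the team were never dismissed. This sequence is independent of the monitor's random bits, and it agrees with the real sequence through round $\tau$.

Conditioning on it and applying Lemma 4(c) gives $\mathbb E|S_\tau|\le T^{2/3+3\eta/4}$. By Lemma 1, the equilibrium error is $O(T^{-1/3+3\eta/4})$, which is at most $T^{-1/3+\eta}$ for large $T$. $\square$

### 8.3 Proof for Proposition 1

*Proof.* We use the following theorem of [3]. For every constant $c_1\in(1/3,1/2)$, a read-once branching program that distinguishes $T$ independent coins with heads probability $1/2+T^{-c_1}$ from coins with heads probability $1/2-T^{-c_1}$, with success probability at least $2/3$, has width $T^{\Omega(1)}$. Such a program reads the coins in order with time-dependent transitions, and its width is its number of states per step.

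Let $\Delta=40T^{-c}$. Suppose a worker who always exerts $e^*-\Delta$ is selected in an expected fraction $\chi$ of the rounds. The equilibrium condition gives $(\gamma+\Delta)\chi\le\gamma+T^{-c}$, so $\chi\le1/20$. Under compliance, the fraction is at least $1-1/T$.

Choose $c_1\in(1/3,\min\{c,1/2\})$, put $\beta=T^{-c_1}$, and define
$$g_\pm=\frac{g_{e^*}+g_{e^*-\Delta}}2\pm\frac{g_{e^*}-g_{e^*-\Delta}}{4\beta}.$$
These are probability densities for large $T$, by Assumption 2 and $\Delta=o(\beta)$. Draw $\zeta_t$ from $g_+$ on heads and from $g_-$ on tails. Coins with heads probability $1/2+\beta$ then produce $P_{e^*}$, and coins with heads probability $1/2-\beta$ produce $P_{e^*-\Delta}$.

Simulate the index and output $A_t$ for a uniformly random $t$. The two error probabilities sum to at most $1/20+1/T$. Some fixing of all the auxiliary randomness preserves this bound and gives a deterministic program of width at most $\max\{K,2\}$. The cited theorem yields $K\ge T^{c'}$. $\square$
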